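# A SHORT PROOF OF THE ERROR BOUND FOR RECURSIVE FORECAST COMBINATION

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the main theorem of Sancetta (2010), which bounds the error of a recursive forecast combination relative to time varying combination weights. The proof uses neither divergences nor projections. One constant needs correction: the theorem is false in general with the printed factor 1/8. We prove it under the original conditions with 1/2, show that no smaller factor is possible, and identify cases in which 1/8 is valid.

## 1. INTRODUCTION

This paper revisits Theorem 1 in Sancetta (2010). That theorem bounds, with high probability, the excess loss of a recursively combined forecast, assuming only a convex loss and a tail condition on the data. We make two contributions: (1) an elementary proof, and (2) the determination of the correct constant. Point (1) rests on (a) a one line inequality for the ratios of the weights before and after shrinkage, and (b) a normalization of the log weights that lets a single sum absorb the changes in both the learning rate and the reference weights.

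Point (2) is needed because the printed statement has a counterexample. We prove the statement with its factor 1/8 replaced by the best possible value, 1/2. No condition is added, the algorithm is unchanged, and the other constants are improved. The printed statement follows without alteration when the individual forecasts agree in sign, and also at long horizons when the derivative of the loss grows polynomially.

The algorithm combines the exponentiated gradient update of Kivinen and Warmuth (1997), analyzed further in Cesa-Bianchi (1999), with a shrinkage step modeled on Herbster and Warmuth (2001). Bounds for related algorithms with decreasing learning rates and moving reference weights are given in Hall and Willett (2013), Campolongo and Orabona (2021), and Gokcesu and Kozat (2022). The argument closest to ours is that of Cesa-Bianchi, Gaillard, Lugosi, and Stoltz (2012). From them we take the one period use of Hoeffding's lemma and the idea of summing log weights against rescaled reference weights.

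Section 2 gives the algorithm and the results. Section 3 compares the proof with earlier ones and discusses the constant. All proofs are in the Appendix, and they rely on no result from the papers just cited.

## 2. RECURSIVE COMBINATION AND ITS ERROR

We keep the setting of Sancetta (2010). At time $t$ the target is $Y_t\in\mathcal Y\subseteq\mathbb R$, and the individual forecasts are $X_t\in\mathbb R^K$, $K>1$. A vector $w$ in the unit simplex $\mathcal S^K$ gives the prediction $\langle w,X_t\rangle$, which lies in the prediction space $\mathcal P$, and incurs the loss $l_t(w):=l(Y_t,\langle w,X_t\rangle)$.

**Condition 1.** For some $c_1,c_2,c_3>0$ and all $t$, $k$, and $x\ge0$, both $\Pr(|Y_t|>x)$ and $\Pr(|X_{tk}|>x)$ are at most $c_1\exp\{-c_2x^{c_3}\}$.

**Condition 2.** For each $y$, the map $p\mapsto l(y,p)$ is convex and differentiable, with derivative $l'(y,p)$.

### 2.1. Recursive Choice of the Weights

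Fix $\eta>0$, $\alpha\in(0,1/2]$, and $\gamma\in(0,1]$. (For $\gamma=0$ the bounds are infinite and there is nothing to prove.) Write $\eta_t:=\eta t^{-\alpha}$ and
$$g_t:=\nabla l_t(w_t)=l'(Y_t,\langle w_t,X_t\rangle)X_t.$$

**Algorithm 1** (Sancetta, 2010). Start from $w_1=(1/K,\dots,1/K)$. At each time $t$, first compute
$$w'_{tk}:=w_{tk}e^{-\eta_tg_{tk}}/Z_t,\qquad Z_t:=\sum_{k=1}^K w_{tk}e^{-\eta_tg_{tk}}.$$
Call the index $k$ *low* if $w'_{tk}<\gamma/K$. Let $\psi$ be the number of low indices and $\omega$ their total weight under $w'_t$. The second update is
$$w_{t+1,k}:=\begin{cases}\gamma/K&\text{if $k$ is low},\\ w'_{tk}/\rho&\text{otherwise},\end{cases}\qquad\text{where }\rho:=\frac{1-\omega}{1-\psi\gamma/K}.$$

The largest entry of $w'_t$ is at least $1/K$, so $\psi<K$ and $\omega\le\psi\gamma/K<1$. Hence $\rho\ge1$, and $w_{t+1}$ is a strictly positive element of $\mathcal S^K$.

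### 2.2. Theoretical Performance

The reference weights $u_1,\dots,u_T$ may be chosen with hindsight from $\mathcal G:=\mathcal S^K\cap[\gamma/K,1]^K$. Define
$$\mathit{error}:=\sum_{t=1}^T[l_t(w_t)-l_t(u_t)],\qquad V_T:=\sum_{t=1}^{T-1}|u_t-u_{t+1}|_1.$$
For $\tau>0$ such that the following bracket is positive, define
$$m_T(\tau):=\left[\frac{\tau+\ln(c_1(K+1)T)}{c_2}\right]^{1/c_3},\qquad \bar l'(m):=\sup_{\substack{y\in[-m,m]\cap\mathcal Y\\ p\in[-m,m]\cap\mathcal P}}|l'(y,p)|.$$
Theorem 1 in Sancetta (2010) asserts that, with probability at least $1-e^{-\tau}$,
$$\mathit{error}\le\frac{T^\alpha}{\eta}\Big(6\ln(K/\gamma)+[\ln(K/\gamma)+K]V_T\Big)+C\,\frac{\eta T^{1-\alpha}}{1-\alpha}\big[\bar l'(m_T(\tau))\,m_T(\tau)\big]^2,\tag{1}$$
with $C=1/8$. We state our result in terms of the largest disagreement between individual forecasts,
$$\Delta_T:=\max_{t\le T}\max_{j,k}|X_{tj}-X_{tk}|.$$

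**THEOREM 1.** *Suppose Conditions 1 and 2 hold. With probability at least $1-e^{-\tau}$, we have $\Delta_T\le2m_T(\tau)$ and, simultaneously for all $u_1,\dots,u_T\in\mathcal G$,*
$$\mathit{error}\le\frac{T^\alpha}{\eta}(2+V_T)\ln(K/\gamma)+\frac{\eta T^{1-\alpha}}{8(1-\alpha)}\big[\bar l'(m_T(\tau))\,\Delta_T\big]^2.$$
*In particular, (1) holds with $C=1/2$.*

The first term improves on that of (1): the constant 6 becomes 2, and $KV_T$ disappears. The next result recovers the printed value of $C$.

**COROLLARY 1.** *Under Conditions 1 and 2, (1) holds with $C=1/8$ and probability at least $1-e^{-\tau}$ in each of the following cases:*

*(i) at each time, the individual forecasts are all nonnegative or all nonpositive;*

*(ii) $\bar l'$ is bounded by a polynomial, as for the square loss, and $T\ge T_0$, where $T_0$ depends only on $l,K,c_1,c_2,c_3$, and $\tau$.*

## 3. DISCUSSION

### 3.1. Remarks on the Second Update

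Sancetta (2010) treats the second update as the relative entropy projection onto $\mathcal G$. The two can differ, because division by $\rho$ may push a further weight below $\gamma/K$.

**Example 1.** Let $K=3$ and $\gamma/K=1/4$. If $w'_t=(1/10,1/4,13/20)$, then $w_{t+1}=(1/4,5/24,13/24)\notin\mathcal G$.

Results on projection onto $\mathcal G$ therefore do not apply directly to Algorithm 1. Our proof covers both procedures. The exact projection has the form $w_{t+1,k}=\max\{\gamma/K,w'_{tk}/\rho\}$, with $\rho$ chosen to make the sum one (Herbster and Warmuth, 2001). For that update, each summand in (A.1) is still nonpositive, (A.2) is immediate, and the rest of the proof is unchanged.

### 3.2. Remarks on the Proof

The original proof uses five lemmas and imports the generalized Pythagorean inequality for Bregman projections. The later analyses are shorter, but they still work through divergences or projections.

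Hall and Willett (2013) and Campolongo and Orabona (2021) use the optimality condition of a constrained minimization and the three point identity for Bregman divergences. Gokcesu and Kozat (2022) use a relative entropy inequality for exact truncation. All three then bound the size of the divergence and its change when $u_t$ moves. Cesa-Bianchi et al. (2012) treat exact projection with a constant learning rate. For varying rates they pass to a modified weight sharing update.

The present proof is simpler in two respects.

1. The second update is never identified with the solution of a minimization problem. We only check the sign of each term in (A.1). That inequality shows that shrinkage costs nothing against any $u\in\mathcal G$. Evaluated at equal weights, it also gives the lower bound on $w_t$ for which Example 1 shows an argument is needed.
2. There is no divergence to bound and no sum of increments $1/\eta_{t+1}-1/\eta_t$. The log weights are shifted to be nonnegative, so the correction for the decreasing learning rate has a favorable sign and is dropped. The single display (A.4) does the work of Lemmas A.4 and A.5 in Sancetta (2010).

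Inequality (A.1) has the form of the Kuhn–Tucker condition for log optimal portfolios, and the passage from mean ratios to mean log ratios is familiar from that literature (e.g., Algoet and Cover, 1988). Here the condition can be read directly from the algorithm.

### 3.3. Tightness of the Constant

Lemma A.2 in Sancetta (2010) applies Hoeffding's lemma with the largest absolute entry of the gradient in place of the range of its entries. The range can be twice as large, which accounts for the factor four between 1/8 and 1/2. No other argument can remove this factor.

**THEOREM 2.** *Fix $\alpha\in(0,1/2]$, $\tau>0$, and $0<C<1/2$. There are parameters $\eta,\gamma,T$, a loss, and data with $K=2$ that satisfy Conditions 1 and 2 for suitable $c_1,c_2,c_3$, such that (1) fails with probability one for a time invariant reference weight.*

The construction uses the familiar device of an alternating target. No index is ever low, so the result applies equally to exact projection.

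## APPENDIX: Proofs

### A.1. Proofs of the Theorems and the Corollary

The only auxiliary result is Hoeffding's lemma, which is stated and proved in Section A.2.

**Proof of Theorem 1.** *Ratios.* Fix $t$ and $u\in\mathcal G$, and put $r_k:=w'_{tk}/w_{t+1,k}$. If $k$ is low, then $r_k<1\le\rho$ and $u_k\ge\gamma/K=w_{t+1,k}$. Otherwise $r_k=\rho$. Because $u$, $w'_t$, and $w_{t+1}$ each sum to one,
$$\langle u,r\rangle-1=\sum_{k=1}^K(u_k-w_{t+1,k})(r_k-\rho)\le0.\tag{A.1}$$
The choice $u=(1/K,\dots,1/K)$ gives $r_k\le K$, so $w_{t+1,k}\ge\gamma/K^2$ when $k$ is not low. The reset weights and the initial weights also satisfy this bound. Hence, for all $t$ and $k$,
$$b_{tk}:=\ln(K^2w_{tk}/\gamma)\in[0,\,2\ln(K/\gamma)].\tag{A.2}$$

*One period.* Let $R_t:=\max_kg_{tk}-\min_kg_{tk}$. For any $u\in\mathcal G$,
$$\begin{aligned}
\eta_t[l_t(w_t)-l_t(u)]&\le\eta_t\langle w_t-u,g_t\rangle&&\text{[by convexity]}\\
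&\le-\ln Z_t-\eta_t\langle u,g_t\rangle+\eta_t^2R_t^2/8&&\text{[by Lemma A.1]}\\
&=\langle u,b_{t+1}-b_t\rangle+\sum_{k}u_k\ln r_k+\eta_t^2R_t^2/8&&\text{[as }e^{-\eta_tg_{tk}}/Z_t=r_kw_{t+1,k}/w_{tk}]\\
&\le\langle u,b_{t+1}-b_t\rangle+\eta_t^2R_t^2/8&&\text{[by }\ln r_k\le r_k-1\text{ and (A.1)]}.
\end{aligned}\tag{A.3}$$

*Sum over time.* Because $b_t\ge0$,
$$\begin{aligned}
\sum_{t=1}^Tt^\alpha\langle u_t,b_{t+1}-b_t\rangle
&\le\sum_{t=1}^T\big[t^\alpha\langle u_t,b_{t+1}\rangle-(t-1)^\alpha\langle u_t,b_t\rangle\big]\\
&=T^\alpha\langle u_T,b_{T+1}\rangle+\sum_{t=1}^{T-1}t^\alpha\langle u_t-u_{t+1},b_{t+1}\rangle\\
&\le T^\alpha(2+V_T)\ln(K/\gamma).
\end{aligned}\tag{A.4}$$
The last step uses (A.2) and the fact that the positive entries of $u_t-u_{t+1}$ sum to $|u_t-u_{t+1}|_1/2$. Set $u=u_t$ in (A.3), divide by $\eta_t$, and sum. For every data sequence, this gives
$$\mathit{error}\le\frac{T^\alpha}{\eta}(2+V_T)\ln(K/\gamma)+\frac18\sum_{t=1}^T\eta_tR_t^2.\tag{A.5}$$

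*Tails.* Write $m:=m_T(\tau)$. By Condition 1 and the union bound, all the $Y_t$ and $X_{tk}$ with $t\le T$ lie in $[-m,m]$, except with probability at most $(K+1)Tc_1e^{-c_2m^{c_3}}=e^{-\tau}$. When they do, so does each $\langle w_t,X_t\rangle$. Then $\Delta_T\le2m$ and $R_t\le\bar l'(m)\Delta_T$. Substitute in (A.5) and use $\sum_{t\le T}\eta_t\le\eta T^{1-\alpha}/(1-\alpha)$. ■

**Proof of Corollary 1.** In case (i), $\Delta_T\le m_T(\tau)$ on the event used in the preceding proof.

In case (ii), put $M_t:=\max\{|Y_t|,|X_t|_\infty\}$, so that $R_t\le2M_t\bar l'(M_t)$. Condition 1 bounds every moment of $M_t$ uniformly in $t$. Hence $\mathrm ER_t^2\le A$ for a finite $A$ depending only on $l,K,c_1,c_2,c_3$.

If $\bar l'\equiv0$, then (A.5) already gives the result. Otherwise $G_T:=\bar l'(m_T(\tau))m_T(\tau)\to\infty$, and Markov's inequality gives
$$\Pr\Big(\sum_{t\le T}\eta_tR_t^2>G_T^2\sum_{t\le T}\eta_t\Big)\le A/G_T^2\le e^{-\tau}$$
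for all large $T$. Now apply (A.5). ■

**Proof of Theorem 2.** Take $\mathcal Y=\{-1,1\}$, $\mathcal P=[-1,1]$, and $l(y,p)=1-yp$, which is the absolute loss on this domain. Condition 2 holds, and $\bar l'(m)=1$ for $m\ge1$. Let $T$ be even, $\eta\ge1$, $\gamma=e^{-2\eta}$, and $u_t=(1/2,1/2)$. Use the deterministic data
$$Y_{2j-1}=1,\quad X_{2j-1}=\frac{\eta_{2j}}{\eta_{2j-1}}(1,-1),\qquad Y_{2j}=-1,\quad X_{2j}=(1,-1).$$
All entries are at most one in absolute value. Hence Condition 1 holds with $c_1=e$, $c_2=1$, and any $c_3>0$, and
$$m_T(\tau)=[\tau+1+\ln(3T)]^{1/c_3}\downarrow1\quad\text{as }c_3\to\infty.$$

Here $g_t=-Y_tX_t$. If $w_{2j-1}=(1/2,1/2)$, then $w'_{2j-1}$ is proportional to $(e^{\eta_{2j}},e^{-\eta_{2j}})$. Its smaller entry is at least $e^{-2\eta}/2=\gamma/K$, so $w_{2j}=w'_{2j-1}$. The next update restores $w_{2j+1}=(1/2,1/2)$.

By induction, the algorithm loses $1$ at time $2j-1$ and $1+\tanh\eta_{2j}$ at time $2j$. The reference weight always loses $1$. Therefore, as $T\to\infty$,
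$$\mathit{error}=\sum_{j=1}^{T/2}\tanh\big(\eta(2j)^{-\alpha}\big)=(1+o(1))\frac{\eta T^{1-\alpha}}{2(1-\alpha)}.\tag{A.6}$$
Because $6(2\eta+\ln2)/\eta<17$ and $T^\alpha\le T^{1-\alpha}$, the right side of (1) is at most
$$T^{1-\alpha}\left[17+\frac{C\eta\,m_T(\tau)^2}{1-\alpha}\right].\tag{A.7}$$
Choose $\eta$ with $(1/2-C)\eta>17$, then $T$ large, and then $c_3$ large. With these choices, (A.6) exceeds (A.7). ■

For a numerical instance with $C=1/8$, use the same data with $\alpha=1/4$, $\eta=1$, $\gamma=e^{-2}$, $T=10^4$, $\tau=3$, and $c_3=10$. Then $\mathit{error}\ge5000\tanh(0.1)>498$, whereas the right side of (1) is
$$60(2+\ln2)+\tfrac{1000}{6}(4+\ln30000)^{1/5}<446.$$

### A.2. Technical Lemma

**LEMMA A.1** (Hoeffding, 1963). *If $w\in\mathcal S^K$ and the entries of $g$ lie in an interval of length $R$, then for $s\ge0$,*
$$f(s):=\ln\sum_{k=1}^Kw_ke^{-sg_k}\le-s\langle w,g\rangle+s^2R^2/8.$$

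**Proof.** We have $f(0)=0$ and $f'(0)=-\langle w,g\rangle$. Moreover, $f''(s)$ is the variance of the $g_k$ under probabilities proportional to $w_ke^{-sg_k}$. This is at most their mean square distance from the midpoint of the interval, hence at most $R^2/4$. Taylor's formula completes the proof. ■
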